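# A Curvilinear Homogeneous Second-Order Descent Method for Stiff Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions with a Lipschitz Hessian, the adaptive homogeneous second-order descent method (HSODM) of He, Jiang, Zhang, Ge, Jiang and Ye reaches an approximate second-order stationary point after $O(\epsilon^{-3/2}\log(1/\epsilon))$ eigenvalue problems. In a curved valley the Lipschitz constant grows with the largest curvature $U$, so this bound is polynomial in $U$, as are the bounds for other Newton-type methods. We remove both the logarithm and the polynomial dependence on $U$. Our smoothness condition covers Lipschitz Hessians, concordant Lipschitz functions, and functions that have a small Hessian Lipschitz constant only in unknown curvilinear coordinates. Under it, a parameter-free method solves $O(\epsilon^{-3/2})$ eigenvalue problems whenever $U$ is bounded by a fixed power of $1/\epsilon$. For arbitrary $U$, the count grows by a factor of at most $\exp(O((\log\log(U/\epsilon))^2))$. The bounds are dimension-free and need no spectral gap.

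## 1 Introduction

Consider $\min_{x\in\mathbb R^n}f(x)$, where $f\in C^2$ is bounded below, and write $g=\nabla f$ and $H=\nabla^2f$. Second-order methods look for a point with
$$\|g(x)\|\le\epsilon_g,\qquad \lambda_1(H(x))\ge-\epsilon_H. \tag{1.1}$$
If $H$ is $M$-Lipschitz, cubic regularization [3, 4] finds one in $O(\epsilon^{-3/2})$ iterations for $\epsilon_g=\epsilon$ and $\epsilon_H=\sqrt\epsilon$. Conversely, every method needs $\Omega(\Delta\sqrt M\epsilon^{-3/2})$ oracle calls to make the gradient this small on some such function with $f(x_0)-\inf f\le\Delta$ [5].

Building on [2], He et al. [1] replace Newton systems by the generalized homogeneous model (GHM), a leftmost eigenvalue problem of order $n+1$. Their adaptive HSODM takes $O(\epsilon^{-3/2})$ iterations without knowing $M$. It solves $O(\epsilon^{-3/2}\log(1/\epsilon))$ GHMs, because each iteration contains a bisection [1, Theorems 3.1 and 3.3]. They also prove a global linear rate for a homotopy HSODM on the convex class of concordant Lipschitz functions [1, Theorem 4.1].

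Iteration bounds in terms of $M$ do not involve $\|H\|$, so they appear insensitive to ill-conditioning. This is true only when the valleys of $f$ are straight. Let $f=h\circ\Phi$, where $h$ is a quadratic with largest eigenvalue $U$ and $\Phi$ is a mild nonlinear change of variables. The third derivative of $f$ contains the product of $\nabla^2h$ and $D^2\Phi$, so in general $M$ is of order $U$. The following condition separates that product from the rest.

**Definition 1.1.** Let $M,\beta\ge0$. A function $f\in C^2(\mathbb R^n)$ is *$(M,\beta)$-curvilinear Lipschitz* if $H$ is locally Lipschitz and, for almost every $x$ and all unit vectors $u_1,u_2,u_3$,
$$|D^3f(x)[u_1,u_2,u_3]|\le M+\beta^2\|g(x)\|+\beta\sum_{i=1}^3\|H(x)u_i\|. \tag{1.2}$$

For the composition above, (1.2) holds with $M=0$ and with $\beta$ depending on $\Phi$ alone.

**Connections to prior works.** Parameter-free methods with the sharp factor $\sqrt M$ are due to Hamad and Hinder [6] and to Fang, Marumo and Takeda [7]. The latter work is the closest to ours. It assumes $\|D^3f\|\le L_0+L_1\|g\|$, which is (1.2) without the last sum, and its bound has the same four terms as our Theorem 4.1. Other relaxations of smoothness appear in [10, 11]. A Lipschitz third derivative permits the rate $\epsilon^{-4/3}$ [8], which He and Zhang [9] attain up to logarithms by a proximal point Newton method. In a curved valley, that Lipschitz constant is also of order $U$ in general.

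Bending a step to follow a valley is an old idea. Second-order corrections [14], geodesic acceleration [15] and Riemannian methods [16] do so using known constraints, residuals or retractions. The ravine method of [17] works locally, near a minimizer with quartic growth. Our method sees only $f$, $g$ and $H$, and the eigenvalues of $H$ may fill every scale up to $U$. We borrow the homotopy model from [1, 19], regularization by the gradient norm as in [12], and Minty's parametrization of the graph of an operator [18].

**Contributions.** We propose a curvilinear HSODM with the following guarantees.

- For Lipschitz Hessians, it solves one GHM per iteration and $O(\epsilon^{-3/2})$ in total. It needs no bisection, no hard-case routine, and no bounds on $g$ or $H$.
- Under (1.2), the leading term involves only the constant $M$ of (1.2), and the dependence on $U$ is smaller than any power of $U$ (Theorem 4.1 and Corollary 4.1). To our knowledge, no earlier dimension-free bound for this class has this property.
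- The gain is not only in the analysis. Monotone regularized Newton methods need $\Omega(U^{1/4})$ iterations on a member of the class (Proposition 2.2).
- An $O(\log(1/\epsilon))$ iteration bound, like that of the homotopy HSODM, holds for nonconvex gradient-dominated functions with $M=0$ (Theorem 4.2).

The table compares the bounds for reaching $\|g\|\le\epsilon$ on $f=h\circ\Phi$, with all data other than $U$ and $\epsilon$ held fixed.

| Method | Number of subproblems |
|---|---|
| Adaptive HSODM [1] | $\mathrm{poly}(U)\,\epsilon^{-3/2}\log(1/\epsilon)$ |
| Cubic regularization, trust region [3, 6, 7] | $U^{1/2}\epsilon^{-3/2}$ |
| Third-order regularization, with more smoothness [8] | $U^{1/3}\epsilon^{-4/3}$ |
| This paper, for every fixed integer $L\ge 1$ | $\epsilon^{-3/2}+(U/\epsilon)^{1/L}\epsilon^{-1}$ |
| This paper, with $L\approx\log(U/\epsilon)$ | $\epsilon^{-3/2}\exp(O((\log\log(U/\epsilon))^2))$ |

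**Notations.** Norms of vectors are Euclidean, and norms of matrices and multilinear maps are the induced ones. The smallest eigenvalue is $\lambda_1(\cdot)$, and $J^\dagger$ is the pseudo-inverse of $J$. We abbreviate $g_k=g(x_k)$ and $H_k=H(x_k)$, and use the conventions $1/0=\infty$ and $1/\infty=0$. As in [1], eigenpairs are computed exactly, and $\mathcal K_\psi$ is the total number of eigenvalue problems solved.

## 2 The Homogeneous Model in Curved Valleys

### 2.1 Motivation

We first describe the scope of Definition 1.1. The proofs for this subsection are in Appendix A.

**Proposition 2.1.**

(a) A function with an $M$-Lipschitz Hessian is $(M,0)$-curvilinear Lipschitz.

(b) Let $f\in C^2(\mathbb R^n)$ be $\beta$-concordant Lipschitz. That is, for some $C>0$,
$$\|g(x+d)-g(x)-H(x)d\|\le\beta\,d^TH(x)d\quad\text{for all }x\text{ and all }\|d\|\le C.$$
Then $f$ is $(0,\beta)$-curvilinear Lipschitz.

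(c) Let $h$ and $\Phi$ be $C^3$, and let $J=D\Phi(x)$ have full row rank for all $x$. Suppose that everywhere
$$\|J^\dagger D^2\Phi\|\le B,\qquad\|J^\dagger D^3\Phi\|\le B^2,\qquad\|D^3h(\Phi(x))[J\cdot,J\cdot,J\cdot]\|\le M.$$
Then $h\circ\Phi$ is $(M,2B)$-curvilinear Lipschitz, regardless of the size of $\nabla^2h$.

(d) If $f$ is $(M,\beta)$-curvilinear Lipschitz and $f_0\in C^3$ satisfies $\|D^if_0\|\le G_i$ for $i=1,2,3$, then $f+f_0$ is $(M+G_3+3\beta G_2+\beta^2G_1,\ \beta)$-curvilinear Lipschitz.

For example, the Rosenbrock function
$$f_K(a,b)=\tfrac12(a-1)^2+\tfrac K2(b-a^2)^2,\qquad K\ge1,$$
is $(0,4)$-curvilinear Lipschitz for every $K$. This follows from (c) with $\Phi(a,b)=(a,b-a^2)$ and $B=2$. Nevertheless, the usual descent methods slow down polynomially as $K$ grows.

**Proposition 2.2.** Let $f=f_K$ and $x_0=0$. Suppose that for every $k$ we have $f(x_k)\le f(x_0)$ and
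$$(H_k+\theta_kI)(x_{k+1}-x_k)=-\alpha_kg_k\quad\text{for some }\theta_k\ge0,\ |\alpha_k|\le1.$$
Then $\|g_k\|\le1/10$ implies $k=\Omega(K^{1/4})$.

This covers monotone trust-region and cubic regularization methods with exact subproblems. It also covers the adaptive HSODM of [1] with its default choice $\phi_k=g_k$.

### 2.2 Characterization of primal-dual solutions

Take a symmetric matrix $A$, a vector $\phi$, and scalars $\mu\ge0$ and $\rho>0$. Let $(-\theta,[v;t])$, with $t\ge0$, be any leftmost eigenpair of
$$\begin{bmatrix}A&\phi/\rho\\ \phi^T/\rho&-\mu\end{bmatrix}.$$
We write $(d,\theta)=\mathrm{GHM}(A,\phi,\mu,\rho)$, where
$$d=\frac{\rho\,v}{\max\{t,\|v\|\}}.$$
This normalization also makes sense in the hard case $t=0$.

**Lemma 2.1.** We have $\theta\ge\max\{\mu,-\lambda_1(A)\}$ and $\|d\|\le\rho$. There is $\alpha\in[0,1]$, equal to $1$ if $\|d\|<\rho$, such that
$$(A+\theta I)d=-\alpha\phi,\qquad-\phi^Td=\alpha(\theta-\mu)\rho^2. \tag{2.1}$$
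If in addition $\mu>0$, $A\succeq-\frac\mu2I$ and $s:=\|\phi\|/\mu\le\rho/32$, then
$$\|d+(A+\mu I)^{-1}\phi\|\le\frac{s^2}{4\rho}. \tag{2.2}$$

*Proof.* The bound on $\theta$ follows by restricting the Rayleigh quotient to each diagonal block. The two rows of the eigenvalue equation give (2.1) with $\alpha=t/\max\{t,\|v\|\}$.

Under the additional hypotheses, (2.1) gives $\|d\|\le2s<\rho$. Hence $\alpha=1$ and $\theta-\mu\le2\mu s^2/\rho^2$. The vector in (2.2) equals $-(\theta-\mu)(A+\mu I)^{-1}d$, so its norm is at most $8s^3/\rho^2\le s^2/(4\rho)$. ∎

## 3 A Nested Homotopy Corrector

A straight step along a curved valley lands close to the valley floor, but the gradient there can be very large. This section shows how to return to the floor.

### 3.1 Overview of the homotopy model

Let $f$ be $(M,\beta)$-curvilinear Lipschitz, and fix a base point $x$. For $\nu>0$ define
$$P_\nu(z)=z-x+\frac{g(z)-g(x)}\nu.$$
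Then $\nu(P_\nu(z)-w)$ is the gradient at $z$ of the homotopy model $f(z)+\frac\nu2\|z-x-w-g(x)/\nu\|^2$. Different levels are related by
$$P_{\nu/q}(z)=qP_\nu(z)+(1-q)(z-x),\qquad0<q\le1. \tag{3.1}$$
We call a triple $(x,\Lambda,R)$ with $\Lambda,R>0$ *admissible* if
$$\|g(x)\|\le\Lambda R,\qquad H(x)\succeq-\tfrac\Lambda4I,\qquad\beta R\le\tfrac1{50},\qquad MR\le\tfrac\Lambda{50}. \tag{3.2}$$

No upper bound on $H(x)$ appears in (3.2), so the homotopy model may be highly nonconvex within distance $R$ of $x$. The key fact is that $P_\nu$ still has a well-behaved inverse.

**Lemma 3.1 (Regularity of the inverse).** Let $(x,\Lambda,R)$ be admissible and $\nu\ge\Lambda$. There is a $C^1$ map $Z_\nu$ on $\mathcal B=\{w:\|w\|<R\}$ with $Z_\nu(0)=x$ and $P_\nu(Z_\nu(w))=w$, and it has the following properties.

(a) The derivative $Z_\nu'(w)=\nu(H(Z_\nu(w))+\nu I)^{-1}$ satisfies $0\prec Z_\nu'(w)\preceq2I$ and is $\frac1{2R}$-Lipschitz.

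(b) If $\|z-x\|<R$ and $\|P_\nu(z)\|<R$, then $z=Z_\nu(P_\nu(z))$.

(c) If $\nu\ge2\|H(x)\|$, then $P_\nu$ is $2$-Lipschitz on $\{z:\|z-x\|\le R\}$.

*Proof.* Let $Q_x(u_1,u_2,u_3)$ be the right side of (1.2), extended to arbitrary vectors by homogeneity in each argument. It is continuous. By Fubini's theorem, the bound
$$|u_1^T(H(y+u_3)-H(y))u_2|\le\int_0^1Q_{y+tu_3}(u_1,u_2,u_3)\,dt \tag{3.3}$$
holds for almost every $y$, and by continuity it holds for every $y$. Along a $C^1$ curve $z(t)$, the matrix $H(z(t))$ is locally Lipschitz in $t$. Taking difference quotients in (3.3) shows that its derivative satisfies $|u_1^T\dot Hu_2|\le Q_z(u_1,u_2,\dot z)$ wherever it exists.

*Existence and (a).* On the open set $\Omega=\{z:H(z)\succ-\frac\nu2I\}$, put $S(z)=\nu(H(z)+\nu I)^{-1}=P_\nu'(z)^{-1}$. There,
$$0\prec S\preceq2I,\qquad\|I-S\|\le1,\qquad\|HS\|=\nu\|I-S\|\le\nu. \tag{3.4}$$
For $w\in\mathcal B$, solve $\dot z=S(z)w$, $z(0)=x$, in $\Omega$. As long as the solution exists and $t\le1$, we have $P_\nu(z(t))=tw$ and $\|z(t)-x-tw\|\le R$. Therefore
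$$\|z(t)-x\|\le2R,\qquad\|g(z(t))\|\le\|g(x)\|+\nu R\le2\nu R. \tag{3.5}$$
Now $\dot S=-\nu^{-1}S\dot HS$. By (3.4), (3.5) and (3.2), for unit vectors $u_1,u_2$ and almost every $t$,
$$|u_1^T\dot Su_2|\le\frac{Q_z(Su_1,Su_2,Sw)}\nu\le\Big(\frac{8M}\nu+16\beta^2R+12\beta\Big)\|w\|\le\frac{\|w\|}{2R}. \tag{3.6}$$
Since $\|S(x)\|\le4/3$, it follows that $\|S(z(t))\|\le11/6$, that is, $H(z(t))\succeq-\frac5{11}\nu I$. The trajectory thus stays in a compact subset of $\Omega$ and exists on $[0,1]$.

Define $Z_\nu(w)=z(1)$. The vector field is locally Lipschitz, so $Z_\nu(w)$ is jointly continuous in $(\nu,w)$. By the inverse function theorem, this continuous right inverse of $P_\nu$ is $C^1$, with derivative $S(Z_\nu(w))$. The bounds (3.4) and (3.5) hold on its whole image. Repeating (3.6) along the image of any segment in $\mathcal B$ gives the Lipschitz bound.

*(b).* By (3.1), $P_\sigma(z)\in\mathcal B$ for all $\sigma\ge\nu$. The map $\zeta(\sigma)=Z_\sigma(P_\sigma(z))$ is continuous and satisfies $P_\sigma(\zeta(\sigma))=P_\sigma(z)$. Consider the closed set $\mathcal I=\{\sigma\ge\nu:\zeta(\sigma)=z\}$.

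For large $\sigma$, the map $P_\sigma$ is strongly monotone, and hence injective, on the closed ball of radius $2R$ about $x$. So $\mathcal I$ is nonempty.

If $\sigma_0\in\mathcal I$, then $H(z)+\sigma_0I\succ0$ by (a). For $\sigma$ near $\sigma_0$, the map $P_\sigma$ is therefore injective on a fixed small ball about $z$, and this ball contains $\zeta(\sigma)$. So $\mathcal I$ is also relatively open, and $\mathcal I=[\nu,\infty)$.

*(c).* Let $\bar h$ be the maximum of $\|H\|$ on the ball. There $\|g\|\le(\nu+\bar h)R$, so (3.3) and (3.2) give
$$\bar h\le\frac\nu2+\frac\nu{50}+\frac{\nu+\bar h}{2500}+\frac{3\bar h}{50}.$$
Hence $\bar h\le\nu$ and $\|P_\nu'\|\le2$. ∎

By (a), a Newton step turns a small *residual* $P_\nu(z)-w$ into a much smaller *distance* to $Z_\nu(w)$. What is missing is a way to turn a small distance back into a small residual. Part (c) does this at large $\nu$. Algorithm 1 reduces the general case to that one by recursion.

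> **Algorithm 1: Correct$(\nu,w,y,q)$**, for fixed $x$ and $R$.
>
> 1. If $\nu\ge2\|H(x)\|$, return $y$.
> 2. Compute $z=\mathrm{Relax}(\nu,w,y,q)$.
> 3. Compute $(d,\theta)=\mathrm{GHM}\big(H(z),\ \nu(P_\nu(z)-w),\ \nu,\ R\big)$.
> 4. Return $\mathrm{Relax}(\nu,w,z+d,q^{3/2})$.
>
> Here $\mathrm{Relax}(\nu,w,y,q)$ stands for $\mathrm{Correct}\big(\nu/q,\ qw+(1-q)(y-x),\ y,\ q\big)$.

Relax adds a quadratic penalty centered at $y$. Unrolling step 2 gives a homotopy with ratio $q$. Step 4 repairs each of its Newton steps by a second homotopy with the smaller ratio $q^{3/2}$.

### 3.2 Convergence analysis

The cost of the corrector is bounded whether or not (3.2) holds.

**Lemma 3.2 (Number of GHMs).** Let $0<q<1$, and let $m\ge2$ be an integer with $2\|H(x)\|\le\nu q^{-m}$. Then Correct$(\nu,w,y,q)$ solves at most $2m^{1+\log_{3/2}m}$ GHMs.

*Proof.* Label each call in the recursion by a word in the letters A (step 2) and B (step 4). Every letter multiplies the level by at least $1/q$, and the $j$-th B multiplies it by $q^{-(3/2)^j}$. A call solves its own GHM only if its level is below $\nu q^{-m}$. Its word then has length less than $m$ and contains $j\le\log_{3/2}m$ letters B. Such a word is determined by the lengths of its $j+1$ runs of A, which leaves at most $m^{j+1}$ possibilities. Summing over $j$ gives the bound. ∎

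Now fix an admissible triple, and put $e(q)=q^4R/25$. We call an input $(\nu,w,y,q)$ *valid* if $\nu\ge\Lambda$, $0<q\le1/16$, and
$$\max\{\|w\|,\|y-x\|\}\le\frac{(1-q)R}2,\qquad\|y-Z_\nu(w)\|\le e(q). \tag{3.7}$$

**Lemma 3.3 (Accuracy).** On a valid input, Correct returns a point $\hat z$ with
$$\|P_\nu(\hat z)-w\|\le2e(q),\qquad\|\hat z-y\|\le5e(q),\qquad\hat z=Z_\nu(P_\nu(\hat z)).$$

*Proof.* The third claim follows from the first two and Lemma 3.1(b). We prove the first two by induction on the height of the recursion, which is finite by Lemma 3.2. Put $z_*=Z_\nu(w)$, and note that $\|z_*-x\|<R$. If the call returns in step 1, the claims follow from Lemma 3.1(c).

*Step 2.* Let $w'=qw+(1-q)(y-x)$. By (3.1) and Lemma 3.1(b),
$$z_*=Z_{\nu/q}\big(qw+(1-q)(z_*-x)\big).$$
Integrating $Z_{\nu/q}'$ along a segment gives $Z_{\nu/q}(w')-z_*=(1-q)\bar S(y-z_*)$ for some $0\preceq\bar S\preceq2I$. Therefore
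$$\|y-Z_{\nu/q}(w')\|=\|(I-(1-q)\bar S)(y-z_*)\|\le e(q).$$
So the input $(\nu/q,w',y,q)$ is valid, and the induction hypothesis applies to its output $z$. By (3.1),
$$P_{\nu/q}(z)-w'=q\,(P_\nu(z)-w)+(1-q)(z-y).$$
Together with Lemma 3.1(b), this yields
$$s:=\|P_\nu(z)-w\|\le\frac{7e(q)}q\le\frac R{32},\qquad z=Z_\nu(P_\nu(z)). \tag{3.8}$$

*Step 3.* By (3.8) and Lemma 3.1(a), we have $H(z)\succeq-\frac\nu2I$. The Newton step for the homotopy model is $d_N=Z_\nu'(P_\nu(z))(w-P_\nu(z))$. The Lipschitz bound on $Z_\nu'$ gives $\|z+d_N-z_*\|\le s^2/(4R)$, and (2.2) gives $\|d-d_N\|\le s^2/(4R)$. With $\bar q=q^{3/2}$, we obtain
$$\|z+d-z_*\|\le\frac{s^2}{2R}\le\frac{49}{1250}q^6R\le e(\bar q).$$

*Step 4.* We have $\|z+d-y\|\le2e(q)\le(q-\bar q)R/2$, so $(\nu,w,z+d,\bar q)$ is valid. The argument for step 2 therefore applies to the second call of Relax. It gives $\hat z=Z_\nu(P_\nu(\hat z))$ and
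$$\|P_\nu(\hat z)-w\|\le\frac{7e(\bar q)}{\bar q}=7\sqrt q\,e(q)\le2e(q).$$
Since $Z_\nu$ is $2$-Lipschitz, $\|\hat z-z_*\|\le4e(q)$. Hence $\|\hat z-y\|\le5e(q)$. ∎

## 4 A Curvilinear HSODM for General Nonconvex Optimization

Algorithm 2 computes a step from one GHM, corrects it, and tests the result on the merit function $f+\frac r4\|g\|$. It uses none of $M$, $\beta$, $U$, $\epsilon_g$ and $\epsilon_H$. The integer $L$ sets the effort spent on correction, and Corollary 4.1(d) removes the need to choose it.

> **Algorithm 2: The curvilinear HSODM.** Given $x_0$, $r_0>0$ and an integer $L\ge1$, repeat for $k=0,1,\dots$
>
> 1. Compute $(d_k,\theta_k)=\mathrm{GHM}(H_k,\ g_k,\ \|g_k\|/r_k,\ r_k)$. If $\theta_k=0$, stop.
> 2. Set $\tau_k=(1+\|H_k\|/\theta_k)^{1/L}$, $\ \Lambda_k=4\tau_k\theta_k$, $\ R_k=1280\,\tau_kr_k$ and $q_k=1/(16\sqrt{\tau_k})$.
> 3. With base point $x_k$ and radius $R_k$, compute
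> $$z_k=\mathrm{Correct}\big(\Lambda_k,\ d_k+H_kd_k/\Lambda_k,\ x_k+d_k,\ q_k\big).$$
> 4. Call the iteration *successful* if
> $$f(z_k)+\tfrac{r_k}4\|g(z_k)\|\le f(x_k)+\tfrac{r_k}4\|g_k\|-\tfrac18\theta_kr_k^2.$$
> In that case set $(x_{k+1},r_{k+1})=(z_k,r_k)$. Otherwise set $(x_{k+1},r_{k+1})=(x_k,r_k/2)$.

By Lemma 2.1,
$$\theta_k\ge\max\{\|g_k\|/r_k,\ -\lambda_1(H_k)\}. \tag{4.1}$$
In particular, the method stops only at an exact second-order stationary point.

### 4.1 Convergence analysis

Throughout, $f$ is $(M,\beta)$-curvilinear Lipschitz and bounded below. We put $\varsigma=1/64000$.

#### 4.1.1 Global convergence

**Lemma 4.1 (Cost of an iteration).** One iteration solves at most $\mathcal T_L$ extremal eigenvalue problems and makes $O(\mathcal T_L)$ evaluations of $f$, $g$ and $H$, where
$$\mathcal T_1=1,\qquad\mathcal T_L=(2L)^{3\log_2(2L)}\quad(L\ge2).$$

*Proof.* For $L=1$ we have $\Lambda_k\ge2\|H_k\|$, so $z_k=x_k+d_k$ and step 2 can be skipped.

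For $L\ge2$ we have $2\|H_k\|/\Lambda_k\le\tau_k^L\le q_k^{-2L}$, so Lemma 3.2 applies with $m=2L\ge4$. Add one GHM for step 1 and two extremal eigenvalue problems for $\|H_k\|$. The total is at most $3+2m^{1+\log_{3/2}m}\le m^{3\log_2m}$. ∎

The next lemma shows that the quadratic model at $x_k$ predicts the value and gradient at the corrected point, although it may be very inaccurate at $x_k+d_k$.

**Lemma 4.2 (Model accuracy).** Suppose that $\theta_k>0$ and
$$Mr_k\le\varsigma\theta_k,\qquad\beta\tau_kr_k\le\varsigma. \tag{4.2}$$
Then
$$\|g(z_k)-g_k-H_kd_k\|\le\frac{\theta_kr_k}{20},\qquad\Big|f(z_k)-f(x_k)-g_k^Td_k-\tfrac12d_k^TH_kd_k\Big|\le\frac{\theta_kr_k^2}{20}.$$

*Proof.* We drop the index $k$ except on $g_k$ and $H_k$. By (4.1) and (4.2), the triple $(x,\Lambda,R)$ is admissible. Put $w=d+H_kd/\Lambda$ and $\xi=r^2/R$. Then
$$Z_\Lambda'(0)w=d,\qquad\xi=e(q)\le\frac r{1280},\qquad\Lambda\xi=\frac{\theta r}{320}.$$
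By (2.1), $\|H_kd\|\le\|g_k\|+\theta r\le2\theta r$, so $\|w\|\le3r/2$. Lemma 3.1(a) gives
$$\|x+d-Z_\Lambda(w)\|\le\frac{\|w\|^2}{4R}\le\xi.$$
Thus the input of Correct is valid. By Lemma 3.3, $z=Z_\Lambda(\hat w)$ for some $\hat w$ with $\|\hat w-w\|\le2\xi$. In particular, $\|\hat w\|\le2r$.

Join $x$ to $z$ by the curve $\gamma(t)=Z_\Lambda(t\hat w)$, $0\le t\le1$. Lemma 3.1(a) gives
$$\|\dot\gamma(t)-d\|\le\frac{\|\hat w\|^2}{2R}+2\|\hat w-w\|\le6\xi.$$
Differentiating $P_\Lambda(\gamma(t))=t\hat w$ gives $\frac d{dt}g(\gamma(t))=\Lambda(\hat w-\dot\gamma(t))$, whereas $H_kd=\Lambda(w-d)$. Hence
$$\|g(\gamma(t))-g_k-tH_kd\|\le8\Lambda\xi t=\frac{\theta rt}{40}.$$
Setting $t=1$ proves the first claim.

The error in the second claim equals
$$\int_0^1\Big[(g(\gamma(t))-g_k-tH_kd)^T\dot\gamma(t)+(g_k+tH_kd)^T(\dot\gamma(t)-d)\Big]dt.$$
Since $\|\dot\gamma\|\le2r$ and $\|g_k+tH_kd\|\le3\theta r$, its absolute value is at most $\theta r^2/40+18\theta r\xi\le\theta r^2/20$. ∎

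**Lemma 4.3 (Sufficient decrease).** Under the hypotheses of Lemma 4.2, iteration $k$ is successful.

*Proof.* We drop indices as before. By Lemma 4.2, the merit function changes by at most $V+\theta r^2/16$, where
$$V=g_k^Td+\tfrac12d^TH_kd+\tfrac r4\big(\|g_k+H_kd\|-\|g_k\|\big).$$
By (2.1), we have $g_k^Td\le0$ and
$$V=\big(1-\tfrac\alpha2\big)g_k^Td-\tfrac\theta2\|d\|^2+\tfrac r4\big(\|(1-\alpha)g_k-\theta d\|-\|g_k\|\big).$$
If $\|d\|=r$, then $V\le-\frac12\theta r^2+\frac14\theta r^2=-\frac14\theta r^2$.

If $\|d\|<r$, then $\alpha=1$. With $\mu=\|g_k\|/r\le\theta$, we get
$$V=-\tfrac12(\theta-\mu)r^2-\tfrac14\mu r^2+\theta\big(\tfrac r4\|d\|-\tfrac12\|d\|^2\big)\le-\tfrac14\theta r^2+\tfrac1{32}\theta r^2.$$
In both cases $V+\theta r^2/16\le-\theta r^2/8$. ∎

We can now prove the main result. Define
$$\Psi_k=f(x_k)+\tfrac{r_k}4\|g_k\|,\qquad\Delta_0=\Psi_0-\inf f,\qquad\mathcal L=\{x:f(x)\le\Psi_0\}.$$
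The sequence $\Psi_k$ is nonincreasing, so all iterates lie in $\mathcal L$. If $\beta>0$, assume $\|H\|\le U$ on $\mathcal L$. For $\epsilon_g>0$ and $\epsilon_H\in(0,\infty]$, put
$$\kappa=16+U\max\Big\{\frac{r_0}{\epsilon_g},\frac1{\epsilon_H}\Big\},\qquad b_L=\frac1{r_0}+\beta\kappa^{1/L},\qquad r_*=\varsigma\min\Big\{\sqrt{\frac{\epsilon_g}M},\ \frac{\epsilon_H}M,\ \frac1{b_L}\Big\}.$$
If $\beta=0$, no bound $U$ is needed and $b_L=1/r_0$.

**Theorem 4.1.** Algorithm 2 reaches an iterate satisfying (1.1) after
$$N=O\left(\Delta_0\left[\frac{\sqrt M}{\epsilon_g^{3/2}}+\frac{M^2}{\epsilon_H^3}+\frac{b_L}{\epsilon_g}+\frac{b_L^2}{\epsilon_H}\right]\right)+\log_2\frac{2r_0}{r_*}$$
iterations, having solved $\mathcal K_\psi\le\mathcal T_LN$ eigenvalue problems. The hidden constant is absolute.

*Proof.* Consider an iteration at which (1.1) fails. By (4.1), $\theta_k\ge\min\{\epsilon_g/r_k,\epsilon_H\}$. Since $r_k\le r_0$, this implies $\tau_k\le\kappa^{1/L}$. If $r_k\le r_*$, both inequalities in (4.2) follow, and the iteration is successful by Lemma 4.3.

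Since $r_0\ge r_*$, we have $r_k\ge r_*/2$ until (1.1) first holds. Hence at most $\log_2(2r_0/r_*)$ of these iterations are unsuccessful. Each successful one lowers $\Psi_k$ by at least
$$\tfrac18\theta_kr_k^2\ge\tfrac1{32}\min\{\epsilon_gr_*,\ \epsilon_Hr_*^2\}.$$
As $\Psi_k\ge\inf f$, there are at most $32\Delta_0\max\{(\epsilon_gr_*)^{-1},(\epsilon_Hr_*^2)^{-1}\}$ successful iterations. Substituting $r_*$ produces the four stated terms and the cross term
$$\frac M{\epsilon_g\epsilon_H}=\Big(\frac{\sqrt M}{\epsilon_g^{3/2}}\Big)^{2/3}\Big(\frac{M^2}{\epsilon_H^3}\Big)^{1/3},$$
which is at most the sum of the first two. Lemma 4.1 gives the bound on $\mathcal K_\psi$. ∎

The class contains all functions with an $M$-Lipschitz Hessian. By the lower bound of [5], the dependence of the first term on $M$ and $\epsilon_g$ is therefore optimal as a count of oracle calls.

**Corollary 4.1.** Let $\epsilon_g=\epsilon\le1$ and $\epsilon_H=\sqrt\epsilon$. The following bounds hold with constants that depend on $M$, $\beta$, $r_0$ and $\Delta_0$, but not on $U$ or $n$.

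(a) If $\beta=0$, then $L=1$ gives $\mathcal K_\psi=O(\epsilon^{-3/2})$, with one GHM per iteration.

(b) If $U\le\epsilon^{-p}$ for some $p\ge0$, then $L=\lceil2p+2\rceil$ gives $\mathcal K_\psi=O_p(\epsilon^{-3/2})$.

(c) For every finite $U$, the choice $L=\lceil\log_2\kappa\rceil$ gives
$$\mathcal K_\psi=O(\epsilon^{-3/2})\cdot\exp\big(O((\log\log\kappa)^2)\big).$$

(d) A single method, given only $x_0$ and $r_0$, attains all three bounds.

*Proof.* We have $b_L=1/r_0$ in (a), $b_L=O(\epsilon^{-1/2})$ in (b), and $b_L\le1/r_0+2\beta$ in (c). In each case Theorem 4.1 gives $N=O(\epsilon^{-3/2})$, and we multiply by $\mathcal T_L$.

For (d), interleave the runs with $L=1,2,4,\dots$ as follows. At time $t=1,2,\dots$, advance by one eigenvalue problem the run whose $L$ is the largest power of two dividing $t$. This slows run $L$ by a factor of at most $2L$. Rounding $L$ up to a power of two does not increase $b_L$. The effect of the rounding on $\mathcal T_L$, and the factor $2L$, are absorbed in the stated bounds. ∎

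**Example 4.1 (Quadratic penalty).** Let $f=f_0+\frac1{2\epsilon}\|c\|^2$, where $f_0$ is bounded below and $c(x_0)=0$. Suppose that $f_0$ and $c$ are $C^3$ with bounded derivatives of orders one to three, and that $Dc$ has full row rank with a bounded pseudo-inverse.

By Proposition 2.1(c) and (d), the constants $M$ and $\beta$ do not depend on $\epsilon$. Also $\Delta_0=O(1)$ and $U=O(1/\epsilon)$. Theorem 4.1 with $L=4$ gives $O(\epsilon^{-3/2})$ eigenvalue problems, without access to $f_0$ and $c$ separately. The bounds $U^{1/2}\epsilon^{-3/2}$ and $U^{1/3}\epsilon^{-4/3}$ give $\epsilon^{-2}$ and $\epsilon^{-5/3}$.

#### 4.1.2 Global linear convergence

The decrease in a successful iteration is proportional to $\|g_k\|$. This gives a second bound.

**Theorem 4.2.** Suppose in addition that, for some $\Delta,D\ge0$,
$$f(x)-\inf f\le\Delta+D\|g(x)\|\quad\text{on }\mathcal L.$$
Define $r_*$ with $\epsilon_g=\epsilon$ and $\epsilon_H=\infty$. Then Algorithm 2 reaches $\|g_k\|\le\epsilon$ within
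$$O\left(\frac\Delta{\epsilon r_*}+\Big(1+\frac D{r_*}\Big)\log\Big(2+\frac{\Delta_0}{\epsilon r_*}\Big)+\log\frac{2r_0}{r_*}\right)$$
iterations.

*Proof.* The bound $r_k\ge r_*/2$ and the count of unsuccessful iterations are as in Theorem 4.1. Put $E_k=\Psi_k-\inf f$, so that $E_k-\Delta\le(D+r_k)\|g_k\|$. At a successful iteration with $E_k>\Delta$,
$$E_k-E_{k+1}\ge\frac{r_k\|g_k\|}8\ge\frac{E_k-\Delta}{8(1+2D/r_*)}.$$
Thus $E_k\le\Delta+\epsilon r_*$ after $\lceil8(1+2D/r_*)\log(2+\Delta_0/(\epsilon r_*))\rceil$ successful iterations. While $\|g_k\|>\epsilon$, each further one lowers $E_k\ge0$ by at least $\epsilon r_*/16$. ∎

If $M=\Delta=0$ and $L=\lceil\log_2\kappa\rceil$, then $1/r_*=O(\beta+1/r_0)$. The method then takes $O(\log(1/\epsilon))$ iterations without convexity, each with $\exp(O((\log\log\kappa)^2))$ eigenvalue problems.

For $f_K$ with $x_0=0$ and $r_0=1$, the set $\mathcal L$ is bounded uniformly in $K$, and $U=O(K)$. The identity
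$$2f_K=(a-1)(\partial_af_K+2a\,\partial_bf_K)+(b-a^2)\,\partial_bf_K$$
gives $\Delta=0$ and $D=O(1)$. So $\exp(O((\log\log(K/\epsilon))^2))$ eigenvalue problems suffice for $\epsilon\le1/10$, compared with the $\Omega(K^{1/4})$ iterations of Proposition 2.2.

**Remark 4.1.** We claim no improvement in oracle calls on two subclasses that have specialized methods. For convex concordant Lipschitz functions, the accelerated methods of [12, 13] have a better dependence on $\beta D$. For the class of [7], the bound given there contains no factor depending on $\kappa$.

## 5 Conclusions

A parameter-free homogeneous method attains the optimal rate $\epsilon^{-3/2}$ with one eigenvalue problem per iteration. With a nested homotopy corrector, it keeps this rate in stiff curved valleys, and the polynomial dependence on the largest curvature becomes quasi-polylogarithmic. We have not optimized the constants, tested the method numerically, or analyzed inexact eigenpairs or local rates. It remains open whether the factor $\exp(O((\log\log\kappa)^2))$ can be replaced by a power of $\log\kappa$.

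## Appendix A. Proofs in Section 2.1

### A.1 Proof of Proposition 2.1

Part (a) is immediate. Part (d) follows from $\|\nabla f\|\le\|\nabla(f+f_0)\|+G_1$ and, for unit $u$, $\|\nabla^2f\,u\|\le\|\nabla^2(f+f_0)u\|+G_2$.

For (b), let $\mathcal R(x,d)=g(x+d)-g(x)-H(x)d$. By hypothesis, $\mathcal R(x,d)=O(\|d\|^2)$ locally uniformly in $x$. The identity
$$(H(x+d)-H(x))u=\mathcal R(x,d+u)-\mathcal R(x,d)-\mathcal R(x+d,u),$$
used with $\|u\|=\|d\|$, shows that $H$ is locally Lipschitz. Wherever $H$ is differentiable, $D^3f(x)$ is symmetric. Taylor expansion of $g$ at such a point gives $|D^3f(x)[u,u,u_3]|\le2\beta\,u^THu$ for all $u$ and all unit $u_3$. Polarizing with $u=u_1\pm u_2$ yields, for unit vectors,
$$|D^3f(x)[u_1,u_2,u_3]|\le\beta(u_1^THu_1+u_2^THu_2)\le\beta(\|Hu_1\|+\|Hu_2\|).$$

For (c), put $f=h\circ\Phi$, $\Gamma=J^\dagger D^2\Phi$ and $\Theta=J^\dagger D^3\Phi$. Then $D^2\Phi=J\Gamma$, $D^3\Phi=J\Theta$ and $g=J^T\nabla h$. The chain rule gives
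$$u^THv=D^2h[Ju,Jv]+g^T\Gamma[u,v]$$
and
$$D^3f[u_1,u_2,u_3]=D^3h[Ju_1,Ju_2,Ju_3]+g^T\Theta[u_1,u_2,u_3]+\sum_{\rm cyc}D^2h\big[Ju_1,J\Gamma[u_2,u_3]\big].$$
By the first identity, the cyclic summand equals
$$u_1^TH\,\Gamma[u_2,u_3]-g^T\Gamma\big[u_1,\Gamma[u_2,u_3]\big].$$
For unit vectors, the third derivative is therefore at most $M+4B^2\|g\|+B\sum_i\|Hu_i\|$ in absolute value. ∎

### A.2 Proof of Proposition 2.2

Put $c(a,b)=b-a^2$. On the set $\{f_K\le1/2\}$ we have $0\le a\le2$ and $|c|\le K^{-1/2}$, so this set has diameter $O(1)$. On it, $\|g\|=O(\sqrt K)$ and
$$H=K\nabla c\,\nabla c^T+(1-2Kc)e_1e_1^T\succeq-2\sqrt K\,I.$$

Let $d=(d_a,d_b)=x_{k+1}-x_k$. Taking the inner product of the step equation with $d$ gives
$$\theta_k\|d\|\le\|g_k\|+2\sqrt K\|d\|=O(\sqrt K).$$
The second row of the step equation is
$$K\nabla c(x_k)^Td+\theta_kd_b=-\alpha_kKc(x_k),$$
so $|\nabla c(x_k)^Td|=O(K^{-1/2})$. It follows that
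$$d_a^2=c(x_k)+\nabla c(x_k)^Td-c(x_{k+1})=O(K^{-1/2}).$$

Finally, $|a-1|=|\partial_af_K+2a\,\partial_bf_K|\le5\|g\|$. So $\|g\|\le1/10$ requires $a\ge1/2$. The coordinate $a$ starts at $0$ and changes by $O(K^{-1/4})$ per step, which proves the claim. ∎
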